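\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\e}[1]{eq.~(\ref{#1})}
\newcommand{\Os}{O^{*}}
\newcommand{\DD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large One voltage distribution determines the rates, amplitudes and decay times\\[.3em]
of bounded exponential Poisson inputs to a passive membrane}\\[1.5em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Lindner and Longtin (Neural Comp.\ {\bf 18}, 2006) showed that the voltage densities proposed for extracting synaptic parameters from intracellular recordings are not exact, and argued that strong input must be modeled as filtered shot noise. Here we show that, for shot noise, the extraction problem can be decided without a formula for the density. We consider a passive point neuron with independent excitatory and inhibitory Poisson inputs of bounded amplitude. The passive parameters are known, and the resting potential lies strictly between the two reversal potentials. For exponentially decaying synapses with decay times in a compact subset of $(0,\infty)$, we prove that one stationary voltage distribution determines the whole input: both rates and both joint distributions of amplitude and decay time. For unknown random waveforms, subject only to uniform bounds on their variation and exponential decay, it still determines the stationary distributions of both conductances. If the waveforms start with a jump and then vary smoothly, it also determines the rates and amplitude distributions. No parametric form, weak-noise limit or genericity is assumed. These are uniqueness statements about the exact distribution, and they need it only near the reversal potentials.
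\end{abstract}

\section{Introduction}

The subthreshold voltage of a cortical neuron {\sl in vivo} is driven by excitatory and inhibitory conductances that cannot be observed directly. The simplest summary of a recording is the histogram of the voltage. It is therefore natural to ask how much of the synaptic input can be read from this histogram.

\citet{RD03,RD05} approached the question by modeling the conductances as Ornstein-Uhlenbeck processes and proposing expressions for the stationary voltage density. The method that grew out of this work fits histograms taken at two holding currents. It requires the synaptic time constants to be known and returns the means and variances of the conductances \citep{Rud04,Piw08}. A later method needs only one trace but uses its time course \citep{Pos09}. \citet{LL06} (L\&L in the following) showed that the proposed densities are approximations. They also found that the Gaussian model has power-law tails and can have an infinite mean, and they concluded that strong input calls for synaptically filtered shot noise. Shot-noise effects matter even at weak input \citep{RG05}.

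For filtered conductance shot noise, much is now known about the forward problem. Moments of the voltage were calculated by \citet{WL08}, \citet{BD15} and \citet{Pri20}. For instantaneous synapses there are exact results by \citet{Bec24} and \citet{Ric24}. Uniqueness theorems for the inverse problem concern simpler systems. The marginal law of a linear exponential shot noise determines the amplitude distribution and the product of rate and decay time \citep{Ilh15}. For linear equations driven by white L\'evy noise, \citet{BL15} studied when the stationary law determines one driving process if the other is known. We know of no uniqueness theorem for a membrane driven by two unknown filtered shot-noise conductances.

Here we prove such a theorem for independent Poisson inputs of bounded amplitude, when the resting potential lies between the reversal potentials. In the case of exponential synapses, the voltage distribution, which is a function of one variable, determines two measures in two variables (amplitude and decay time). The number of receptor types need not be known, and there may be a continuum of them. This is possible because the noise is multiplicative. We will see that the statement is false in the effective-time constant approximation, even for a single receptor type.

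The proof starts from the static-noise limit of L\&L, in which the voltage follows the conductances instantaneously. L\&L reach this limit by making the synapses slow. Close to a reversal potential, however, the conductance is so large that {\em every} synapse is slow compared to the membrane. The static approximation is then accurate enough to fix the distribution of the conductance exactly. This step is in the spirit of the theorem of \citet{Ibr77} that certain infinitely divisible laws are determined by their values on a half-line. The successive corrections to the static limit then reveal, one after another, the moments of the decay rate at each amplitude.

The paper is organized as follows. Section~\ref{sec:model} introduces the model and states the theorem. Section~\ref{sec:static} treats the static limit and the conductance distributions. In section~\ref{sec:compare} we reduce the comparison of two inputs to the effect of one additional synaptic event, which is calculated in section~\ref{sec:single}. The proof is completed in section~\ref{sec:decay}. Section~\ref{sec:est} gives consequences for estimation, and section~\ref{sec:concl} discusses the limitations. Two lemmas on entire functions are proved in the appendix.

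\section{Basic model}
\label{sec:model}

We measure time in units of the passive membrane time constant and conductances in units of the leak conductance. The voltage obeys
\begin{equation}
\label{model}
\dot V=-(V-E_L)-g_e(t)(V-E_e)-g_i(t)(V-E_i).
\end{equation}
The three potentials are known, and we assume throughout that
\begin{equation}
\label{order}
E_i<E_L<E_e .
\end{equation}
A constant injected current only shifts $E_L$, so \e{order} can be arranged by the experimenter. The conductances are
\begin{equation}
g_j(t)=\sum_n h_{j,n}(t-t_{j,n}),\qquad j\in\{e,i\}.
\end{equation}
The pairs $(t_{j,n},h_{j,n})$ form two independent Poisson processes with intensities $dt\,\nu_j(dh)$. Here $\nu_j$ is a finite measure on {\em waveforms}, i.e.\ right-continuous functions $h\ge0$ that vanish for $t<0$. Its total mass is the input rate. We call $(\nu_e,\nu_i)$ the {\em input} and distinguish three classes, each contained in the preceding one.
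\begin{itemize}
\item[(I)] {\em General waveforms.} For some constant $B\ge1$, both rates are at most $B$, and almost every waveform satisfies $h(t)\le Be^{-t/B}$ and has total variation at most $B$ on $\mathbb R$.
\item[(II)] {\em Instantaneous rise.} In addition, $h(0)>0$, and on $[0,\infty)$ the waveform is twice continuously differentiable with $|h'|\le Bh$ and $|h''|\le Bh$.
\item[(III)] {\em Exponential synapses.} Almost every waveform is $h(t)=ae^{-\gamma t}$ for $t\ge0$. The amplitude $a>0$ is bounded, and the decay rate $\gamma$ lies in a compact subset of $(0,\infty)$. We then write $\nu_j(da,d\gamma)$.
\end{itemize}
The bounds need not be known. Class I contains alpha functions, differences of exponentials, rectangular pulses, and bursts of these of bounded size and duration. Class III with one decay rate for each $j$ is the model whose diffusion approximation was studied by L\&L.

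\begin{theorem}
Assume \e{order}. Let $\nu^0$ and $\nu^1$ be two inputs whose stationary voltage distributions coincide on $(E_i,E_i+\delta)\cup(E_e-\delta,E_e)$ for some $\delta>0$.
\begin{itemize}
\item[(a)] If both are of class I, they have the same stationary distribution of $g_e$ and the same stationary distribution of $g_i$.
\item[(b)] If both are of class II, they also have, for $j=e$ and for $j=i$, the same rate and the same distribution of the amplitude $h(0)$.
\item[(c)] If both are of class III, then $\nu^0_e=\nu^1_e$ and $\nu^0_i=\nu^1_i$.
\end{itemize}
\end{theorem}

\begin{corollary}
Assume \e{order}, and let both rates be positive. Suppose that all events of type $j$ have the form $h=aw_j$, with a random amplitude $a>0$ and a common shape $w_j\ne0$. The voltage distribution determines the whole input in each of the following cases: (1) the input is of class I and the shapes are known; (2) the input is of class II and the shapes are unknown but nonincreasing.
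\end{corollary}

\begin{proof}
By (a) we know the cumulants $\int a^n\nu_j(da)\int w_j^n\,dt$ of $g_j$ for all $n\ge1$. In case (1) this gives the moments of the compactly supported measure $a\,\nu_j(da)$. In case (2), normalize $w_j(0)=1$. By (b) we know $\nu_j(da)$ and hence all $\int w_j^n\,dt$. These numbers fix the time that $w_j$ spends above each positive level, which fixes a nonincreasing $w_j$.
\end{proof}

The multiplicative terms in \e{model} are essential. In the effective-time constant approximation \citep{RG05}, the membrane is a linear filter with rate $\beta=1+\lr{g_e}+\lr{g_i}$. An exponential event then produces a response proportional to $a(e^{-\gamma t}-e^{-\beta t})/(\beta-\gamma)$. For a population of such events with rate $\lambda$, consider the replacement
\begin{equation}
(\lambda,a,\gamma)\ \to\ (\lambda\beta/\gamma,\ a\beta/\gamma,\ \beta^2/\gamma).
\end{equation}
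It preserves the mean conductance $\lambda a/\gamma$ and merely rescales time in the contribution of this population to the voltage. In this approximation the voltage distribution is thus unchanged at every holding current, although the conductance variance is multiplied by $\beta/\gamma$.

The reflection $V\to-V$ exchanges excitation and inhibition and preserves \e{order}. It is therefore enough to study the edge at $E_e$, for which we use the variables
\begin{equation}
U=\frac{E_e-V(0)}{E_e-E_L},\qquad X=\frac1U,\qquad c=\frac{E_e-E_i}{E_e-E_L}>1 .
\end{equation}
{\em From now on time is counted backwards}, so that $g_j(t)$ is the conductance at time $-t$. An event with waveform $h$ and age $T\ge0$ contributes $f_{h,T}(t)=h(T-t)$. The stationary solution of \e{model} is
\begin{equation}
\label{sol}
U=R(0),\qquad R(t)=\int_t^\infty\big(1+cg_i(s)\big)e^{-G(s)}\,ds,\qquad G(t)=\int_0^t(1+g_e+g_i)\,ds .
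\end{equation}
Since $1+cg_i\le cG'$, we have $0<R(t)\le ce^{-G(t)}$.

Suppose that a function $f\ge0$ is added to one of the conductances. Let $U^f=1/X^f$ be the new value of $U$, and put $\phi(t)=\int_0^tf$. An integration by parts gives
\begin{align}
\label{adde}
U^f&=U-\int_0^\infty R\,fe^{-\phi}\,dt &&\text{if $f$ is added to $g_e$},\\
\label{addi}
U^f&=U+\int_0^\infty\big(ce^{-G}-R\big)\,fe^{-\phi}\,dt &&\text{if $f$ is added to $g_i$}.
\end{align}
Both kernels lie between $0$ and $ce^{-G}$. In particular, removing all inhibition can only increase $X$.

\section{Static noise at the edge of the distribution}
\label{sec:static}

In this section the input is of class I. Let $\Pi_j$ be the image of $\nu_j(dh)\,dT$ under $(h,T)\mapsto h(T)$, restricted to $(0,\infty)$. It is the L\'evy measure of $g_j(0)$, and $\int y\,\Pi_j(dy)\le B^3$. For $Y=g_e(0)$, Campbell's formula reads
\begin{equation}
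\ln\lr{e^{\kappa Y}}=\Psi(\kappa)=\int(e^{\kappa y}-1)\,\Pi_e(dy).
\end{equation}
Without inhibition, the static-noise approximation would give $X=1+Y$. We show that it is very accurate for large exponential moments.

All limits refer to $\kappa\to+\infty$, and inequalities are meant for sufficiently large $\kappa$. The letter $C$ denotes a constant that may change from line to line. We write $\Os(A)$ for a quantity of modulus at most $e^{o(\kappa)}A$. Thus every power of $\kappa$ is $\Os(1)$. The constants and the terms $o(\kappa)$ are deterministic. They depend only on the three potentials, on $B$ and $\Pi_e$, and later on $\delta$ and a fixed integer $k$.

\begin{proposition}
\label{p:static}
For an input of class I, $\ \ln\lr{e^{\kappa X}}=\Psi(\kappa)+\Os(1)$.
\end{proposition}

If $\Pi_e=0$, then $0<X\le1$ and there is nothing to prove. Otherwise, let $M>0$ be the largest point of the support of $\Pi_e$. By right-continuity, almost every excitatory waveform satisfies $h\le M$ everywhere. We define
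\begin{equation}
\label{N}
N=\Psi'(\kappa)=\int ye^{\kappa y}\,\Pi_e(dy)=e^{\kappa M+o(\kappa)},\qquad t_0=\frac{\kappa^2}{N}.
\end{equation}
Here $N$ is the conductance that dominates the average $\lr{e^{\kappa Y}}$, and $t_0$ is a time long enough for a membrane with this conductance to forget its past. We will often use $e^{\kappa M}=\Os(N)$ and $t_0=\Os(1/N)$. Let $v_s(h,T)$ be the total variation of $h$ on $[T-s,T]$. It satisfies $v_s\le B$ and $\int v_s\,dT\le Bs$.

\subsection{Upper bound}

Let $S=\sup_{[0,1]}g_e$. Removing inhibition gives $U\ge\int_0^1e^{-(1+S)t}dt$ and hence $X\le S+2$. Divide $[0,1]$ into $n=\lceil e^{\kappa B}\rceil$ equal intervals. On the first one, an event contributes at most $\min\{B,h(T)+v_{1/n}(h,T)\}$. Campbell's formula yields
\[
\ln\Big\langle\exp\Big(\kappa\sup_{[0,1/n]}g_e\Big)\Big\rangle\le\Psi+\kappa e^{\kappa B}B^2/n\le\Psi+\kappa B^2 .
\]
By stationarity the same holds on each interval. Summing over the intervals, we obtain $\lr{e^{\kappa X}}\le e^{\Psi+C\kappa}$.

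\subsection{Lower bound}

Let $\tilde P$ be the probability measure with density $e^{\kappa Y-\Psi}$. Under $\tilde P$ the excitatory events are Poisson with intensity $e^{\kappa h(T)}\nu_e(dh)\,dT$. The inhibitory events keep their law and remain independent of the excitatory ones.

Let $W$ be the sum of $v_{t_0}(h,T)$ over the excitatory events, so that $|g_e(t)-Y|\le W$ on $[0,t_0]$. The $\tilde P$-average of $e^W$ is at most $e^{K_0}$, where
\[
K_0=e^BB^2t_0e^{\kappa M}=\Os(1).
\]
For $|s|\le1/M$, the $\tilde P$-average of $e^{s(Y-N)}$ is at most $e^{s^2MN}$, because $e^x-1-x\le x^2$ for $|x|\le1$. Markov's inequality, with $s=\pm N^{-1/3}/(2M)$ in the second case, gives
\begin{equation}
\label{conc}
\tilde P(W>x)\le e^{K_0-x},\qquad \tilde P\big(|Y-N|>N^{2/3}\big)\le2\exp\big(-N^{1/3}/(4M)\big).
\end{equation}

Next we switch off inhibition. Put $T_1=1+B\ln(2B^3N)$. With probability at least $e^{-BT_1}$ there is no inhibitory event of age less than $T_1$. The older events contribute at most $\sum Be^{-(T-1)/B}$ to $g_i$ on $[0,1]$, and this sum has mean at most $1/(2N)$. It follows that the event
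\begin{equation}
\label{lowevent}
W\le K_0+1,\qquad |Y-N|\le N^{2/3},\qquad \sup_{[0,1]}g_i\le1/N
\end{equation}
has $\tilde P$-probability at least $e^{-C\kappa}$. On this event, \e{sol} gives
\[
U\le\frac{1+c/N}{Y-W}+ce^{-(Y-W)t_0},
\]
and so $X\ge Y-K_0-C$. We conclude that
\begin{equation}
\label{lower}
\lr{e^{\kappa X}}\ge e^{\Psi-K_1},\qquad K_1=\kappa K_0+C\kappa=\Os(1).
\end{equation}
This proves Proposition~\ref{p:static}.

\subsection{Distributions of the conductances}

The error in Proposition~\ref{p:static} is not small in absolute terms. It is nevertheless too small to hide any change of $\Pi_e$, as the following lemma shows. Its proof is in the appendix.

\begin{lemma}
\label{l:unique}
Let $P(z)=\sum_np_nz^n/n!$ be an entire function such that, for some $C$ and $q$,
\begin{equation}
\label{kernel}
|P(z)|\le C(1+|z|)^q\max\{1,e^{\Re z}\},\qquad |p_n|\ge\frac1{n+1}\quad(n\ge2).
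\end{equation}
If $\sigma$ is a finite signed measure on $(0,B]$ and $\int P(\kappa a)\,\sigma(da)=\Os(1)$, then $\sigma=0$.
\end{lemma}

Consider the two inputs of the theorem, and choose a $B$ that serves for both. Their voltage distributions agree near $E_e$, so
\begin{equation}
\label{same}
\big|\lr{e^{\kappa X}}_1-\lr{e^{\kappa X}}_0\big|\le e^{C\kappa}.
\end{equation}
Both averages are at least one. Their logarithms therefore differ by $O(\kappa)$, and Proposition~\ref{p:static} gives $\Psi^1-\Psi^0=\Os(1)$. Lemma~\ref{l:unique}, with $P(z)=(e^z-1)/z$ and $\sigma(dy)=y\,(\Pi^1_e-\Pi^0_e)(dy)$, shows that $\Pi_e^1=\Pi_e^0$. By reflection, $\Pi_i^1=\Pi_i^0$. {\em This proves part (a) of the theorem.}

\section{Comparison of two inputs}
\label{sec:compare}

From now on both inputs are of class II and satisfy the hypothesis of the theorem. They have the same $\Pi_e$ and $\Pi_i$. If $\Pi_e=0$, then $\nu_e^0=\nu_e^1=0$ and nothing remains to be shown about excitation. We thus assume $\Pi_e\ne0$.

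We connect the two inputs by $\nu^\theta=(1-\theta)\nu^0+\theta\nu^1$, $0\le\theta\le1$. All these inputs share $B$, $\Psi$, $M$ and $N$, so our estimates are uniform in $\theta$. We write $\Delta\nu_j=\nu_j^1-\nu_j^0$ and define
\begin{equation}
\label{defD}
F=e^{\kappa X},\qquad \Theta_j(f)=e^{\kappa(X^f-X)}-1,\qquad
\DD=\sum_{j}\int\Delta\nu_j(dh)\int_0^\infty\Theta_j(f_{h,T})\,dT ,
\end{equation}
where $f$ is added to $g_j$. These are functions of the realization of the input.

In class II we have $h(T-t)\le h(T)e^{Bt}$ and hence $g_j(t)\le g_j(0)e^{Bt}$. Removing inhibition gives $U\ge\int_0^\infty\omega\,dt$ with $\omega(t)=\exp[-t-Y(e^{Bt}-1)/B]$. Integrating the inequality $-(e^{-Bt}\omega)'\le(1+B+Y)\omega$, we find
\begin{equation}
\label{XY}
X\le Y+1+B .
\end{equation}
After the addition of one event, $X^f\le Z:=Y+1+2B$. By eqs.~(\ref{adde}) and (\ref{addi}), the integral of $|U^{f_{h,T}}-U|$ over $T$ is at most $cB^2$. Since $|X^f-X|=XX^f|U^f-U|$, it follows that
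\begin{equation}
\label{crude}
F|\DD|\le C\kappa Z^2e^{\kappa Z}.
\end{equation}

The perturbation formula for Poisson processes \citep[see][]{Las14} now takes the form
\begin{equation}
\label{russo}
\lr{F}_1-\lr{F}_0=\int_0^1\lr{F\DD}_\theta\,d\theta .
\end{equation}
To verify it here, keep only the events of age at most $T_*$. Their intensity $\mu_\theta$ is finite, and $\lr F_\theta=e^{-|\mu_\theta|}\sum_n\frac1{n!}\int F\,d\mu_\theta^{\otimes n}$. By \e{XY}, $F$ grows at most exponentially with the number $n$ of events. We may thus differentiate term by term in $\theta$, which gives \e{russo} for the truncated input. As $T_*\to\infty$, $U$ and $U^f$ converge by eqs.~(\ref{adde}) and (\ref{addi}), and the bounds that led to \e{crude} allow dominated convergence.

Next we identify the realizations that matter in \e{russo}. Let $K=K_0+2K_1+\kappa^4=\Os(1)$ and
\begin{equation}
\Omega_0=\big\{W\le K,\ |Y-N|\le N^{2/3},\ g_i(0)\le K\big\},\qquad
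\Omega=\Omega_0\cap\{X\ge Y-K\}.
\end{equation}
By \e{XY}, on $\Omega$ we have $|X-Y|\le K$ and $X=N(1+o(1))$.

\begin{proposition}
\label{p:compare}
Let $k\ge1$. Suppose that $\DD=X^{-k}D(\kappa)+\Os(N^{-k})$ on $\Omega$, with a deterministic function $D$. Then $D(\kappa)=\Os(1)$.
\end{proposition}

\begin{proof}
We first show that
\begin{equation}
\label{bad}
\big\langle F(1+|\DD|)\one_{\Omega^c}\big\rangle_\theta\le e^{-\kappa^2}\lr F_\theta .
\end{equation}
By \e{conc} and $\lr{e^{g_i(0)}}\le C$, we have $\tilde P(\Omega_0^c)\le Ce^{-2K_1-\kappa^4}$. The $\tilde P$-average of $Z^4$ is at most $CN^4$. By \e{crude} and the Cauchy-Schwarz inequality, $\Omega_0^c$ contributes at most $\exp(\Psi-K_1-\kappa^4/2+C\kappa)$ to the left side of \e{bad}.

On $\Omega_0$ we have $X\le2N$ and $G(t_0)\ge\kappa^2/2$. An additional inhibitory event lowers $X$. For an additional excitatory event, \e{sol} gives $U^f\ge e^{-Mt_0}(U-ce^{-\kappa^2/2})$ and hence $X^f\le X+C\kappa^2$. The argument for \e{crude} then yields $|\DD|\le e^{C\kappa^3}$. On $\Omega_0\setminus\Omega$ we also have $F\le e^{\kappa Y-\kappa K}$, so this set contributes at most $\exp(\Psi-\kappa K+C\kappa^3)$. Comparison with \e{lower} proves \e{bad}.

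Let $A=\int_0^1\lr F_\theta\,d\theta$. Equations (\ref{same}), (\ref{russo}) and (\ref{bad}) give
\[
\tfrac12A\,(2N)^{-k}|D(\kappa)|\le e^{C\kappa}+e^{-\kappa^2}A+\Os(N^{-k})A .
\]
Since $\Psi$ grows exponentially, $A\ge e^{\Psi-K_1}\ge e^{\kappa^2}$, and the claim follows.
\end{proof}

\section{Effect of a single synaptic event}
\label{sec:single}

In this section we fix a realization in $\Omega$. All estimates are uniform in this realization. We show that the membrane responds to an extra excitatory event like a linear filter with time constant $1/X$, and that the effect of an extra inhibitory event is of lower order.

\subsection{Reduction to a linear filter}

On $[0,t_0]$ we have $G'=X+O(K)$ and therefore $e^{-G(t)}=e^{-Xt}[1+\Os(1/N)]$. By \e{sol},
\[
\int_t^{t_0}e^{-G}ds\le R(t)\le\frac1X-\int_0^te^{-G}ds ,
\]
and thus
\begin{equation}
\label{R}
R(t)=\frac{e^{-Xt}}X+\Os(N^{-2}),\qquad 0\le t\le t_0 .
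\end{equation}

We will need complex perturbations. Put $M_e=M$ and $M_i=B$, and let $\|\cdot\|$ be the supremum norm. We call a complex function $f$ {\em admissible} for type $j$ if it vanishes outside $[0,t_0]$, takes values in the sector $|\arg z|\le\pi/4$ (including zero), and satisfies $\|f\|\le M_je^{1/\kappa}$. For such $f$ we define $U^f$, $X^f$ and $\Theta_j(f)$ by eqs.~(\ref{adde}), (\ref{addi}) and (\ref{defD}). We also put
\[
\ell(f)=\int_0^{t_0}Xe^{-Xt}f(t)\,dt .
\]

\begin{lemma}
\label{l:linear}
For admissible $f$ and $\tilde f$,
\begin{gather}
\label{lin}
\Theta_e(f)=e^{\kappa\ell(f)}-1+\Os(\|f\|),\qquad |\Theta_i(f)|\le2,\\
\label{lip}
\Theta_j(f)-\Theta_j(\tilde f)=\Os\big(N\|f-\tilde f\|\big),\qquad j=e,i.
\end{gather}
\end{lemma}

\begin{proof}
We have $e^{-\phi}=1+O(t_0)$ and $\|fe^{-\phi}-\tilde fe^{-\tilde\phi}\|\le C\|f-\tilde f\|$.

For excitation, eqs.~(\ref{adde}) and (\ref{R}) give $U-U^f=X^{-2}[\ell(f)+\Os(\|f\|/N)]$. Since $|\ell(f)|\le\|f\|$, it follows that $U^f\neq0$ and
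\[
X^f-X=\ell(f)+\Os(\|f\|/N).
\]
In particular, $\kappa|\ell(f)|$ and $\kappa|X^f-X|$ are at most $\kappa M+C$. Their exponentials are thus $\Os(N)$, which proves the first statement. Since $R\le1/X$, we also have $|X^f-X^{\tilde f}|\le CXt_0\|f-\tilde f\|$. This proves \e{lip} for $j=e$.

For inhibition, $\Re(fe^{-\phi})\ge0$, and the kernel in \e{addi} is nonnegative. Hence $\Re U^f\ge U$, so $|X^f|\le X$ and $\Re(X^f-X)\le0$. This gives $|\Theta_i(f)|\le2$ and
\[
|\Theta_i(f)-\Theta_i(\tilde f)|\le\kappa X^2|U^f-U^{\tilde f}|\le C\kappa X^2t_0\|f-\tilde f\| .\qedhere
\]
\end{proof}

An actual event $f=f_{h,T}$ may extend beyond $t_0$, but its restriction $\bar f=f\one_{[0,t_0]}$ is admissible. By eqs.~(\ref{adde}) and (\ref{addi}),
\[
|U^f-U^{\bar f}|\le ce^{-\kappa^2/2}\int_{t_0}^\infty f(t)e^{-(t-t_0)}dt .
\]
Both this expression and its integral over $T$ are at most $Ce^{-\kappa^2/2}$. Hence $X^f$ and $X^{\bar f}$ are at most $X+M+1$, and $|\Theta_j(f)-\Theta_j(\bar f)|\le e^{C\kappa}|U^f-U^{\bar f}|$. Replacing $f_{h,T}$ by $\bar f_{h,T}$ thus changes $\DD$ by $O(e^{-\kappa^2/3})$, which is smaller than any power of $1/N$. From now on, every argument of $\Theta_j$ is a function of $t$ restricted to $[0,t_0]$.

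\subsection{Expansion in the decay rate}

For $0<a\le M_j$ and complex $\gamma$ with $|\gamma|<r:=1/(\kappa t_0)=N/\kappa^3$, define
\begin{equation}
\label{H}
H_j(a,\gamma)=\int_0^a\Theta_j\big(ye^{\gamma t}\big)\frac{dy}y
+\gamma\int_0^{t_0}\Big[\Theta_j\big(ae^{\gamma(t-T)}\one_{t\le T}\big)-\Theta_j\big(ae^{\gamma(t-T)}\big)\Big]dT .
\end{equation}
All arguments are admissible. The first integral converges by \e{lip} with $\tilde f=0$, and $H_j$ is holomorphic in $\gamma$. For the waveform $h(t)=ae^{-\gamma t}$ with real $\gamma>0$, the substitution $y=ae^{-\gamma T}$ shows that
\begin{equation}
\label{Hreal}
\int_0^\infty\Theta_j(\bar f_{h,T})\,dT=\gamma^{-1}H_j(a,\gamma).
\end{equation}
The second term in \e{H} corrects for events that begin inside the window $[0,t_0]$.

The counterpart of $H_e$ for an exactly linear filter is
\begin{equation}
\label{Lambda}
\Lambda(z,\epsilon)=\int_0^1\big(e^{zs/(1-\epsilon)}-1\big)\frac{ds}s
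+\epsilon\int_0^\infty\Big[\exp\Big(z\,\frac{e^{-\epsilon u}-e^{-u}}{1-\epsilon}\Big)-\exp\Big(\frac{ze^{-\epsilon u}}{1-\epsilon}\Big)\Big]du .
\end{equation}
The following lemma is proved in the appendix.

\begin{lemma}
\label{l:Pk}
The function $\Lambda$ is smooth in $\epsilon\in[0,1/2]$. For each $k\ge1$, the function $P_k(z)=\partial_\epsilon^k\Lambda(z,0)/k!$ is entire and satisfies \e{kernel}. If the $u$-integral in \e{Lambda} is cut off at $u=L$, then for $z\geq0$ the value $P_k(z)$ changes by at most $C(1+z)^ke^{z-L/2}$.
\end{lemma}

\begin{proposition}
\label{p:expand}
Write $H_j(a,\gamma)=\sum_mH_{j,m}(a)\gamma^m$. For each $k\ge1$, uniformly in $0<a\le M_j$ and $|\gamma|\le B$,
\begin{gather}
H_j(a,\gamma)=\sum_{m=0}^kH_{j,m}(a)\gamma^m+\Os(N^{-k}),\\
\label{coef}
H_{e,k}(a)=X^{-k}P_k(\kappa a)+\Os(N^{-k}),\qquad H_{i,k}(a)=\Os(N^{-k}).
\end{gather}
\end{proposition}

\begin{proof}
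We apply Cauchy's estimates on the disc $|\gamma|<r$, where $1/r=\Os(1/N)$ and $|\gamma|t_0\le1$. By \e{lip}, $H_j=\Os(N)$ on this disc. The remainder after order $k$ is therefore $\Os(N)(B/r)^{k+1}=\Os(N^{-k})$.

For inhibition, Lemma~\ref{l:linear} gives
\[
|H_i|\le\int_0^B\min\{2,\Os(N)y\}\frac{dy}y+4=O(\kappa)
\]
on the disc. Hence $H_{i,k}=\Os(N^{-k})$.

For excitation, put $\epsilon=\gamma/X$ and $u=XT$. Then
\[
\ell\big(ye^{\gamma t}\big)=\frac y{1-\epsilon}\big[1+O(e^{-\kappa^2/2})\big],\qquad
\ell\big(ae^{\gamma(t-T)}\one_{t\le T}\big)=a\,\frac{e^{-\epsilon u}-e^{-u}}{1-\epsilon}.
\]
By \e{lin}, $H_e(a,\gamma)=\Lambda^L(\kappa a,\gamma/X)+\Os(1)$ on the whole disc. Here $\Lambda^L$ is \e{Lambda} with the $u$-integral cut off at $L=Xt_0\ge\kappa^2/2$, and it is holomorphic in $\gamma$. The $k$th Taylor coefficients of $H_e$ and $\Lambda^L$ in $\gamma$ thus differ by $\Os(r^{-k})$. By Lemma~\ref{l:Pk}, removing the cutoff causes an error smaller than any power of $1/N$.
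\end{proof}

\section{Amplitudes and decay times}
\label{sec:decay}

\subsection{Exponential synapses}

Let both inputs be of class III. For $m\ge0$ we define finite signed measures on the amplitudes by integrating out the decay rate,
\begin{equation}
\sigma_{j,m}(da)=\int_\gamma\gamma^{m-1}\Delta\nu_j(da,d\gamma).
\end{equation}
We show by induction on $m$, simultaneously for $j=e$ and $j=i$, that they all vanish. The L\'evy measure $\Pi_j$ has the density $y^{-1}\int_{a>y}\gamma^{-1}\nu_j(da,d\gamma)$. Part (a) therefore gives $\sigma_{e,0}=\sigma_{i,0}=0$.

Suppose that $\sigma_{e,m}=\sigma_{i,m}=0$ for all $m<k$. By \e{Hreal} and Proposition~\ref{p:expand}, on $\Omega$ we have
\begin{equation}
\DD=\sum_j\sum_{m=0}^k\int H_{j,m}\,d\sigma_{j,m}+\Os(N^{-k})
=X^{-k}\int P_k(\kappa a)\,\sigma_{e,k}(da)+\Os(N^{-k}).
\end{equation}
The terms with $m<k$ depend on the realization in a complicated way, but they vanish exactly by the induction hypothesis. Proposition~\ref{p:compare} gives $\int P_k(\kappa a)\,\sigma_{e,k}(da)=\Os(1)$. By Lemmas~\ref{l:unique} and \ref{l:Pk}, $\sigma_{e,k}=0$. The same argument at the edge $E_i$ gives $\sigma_{i,k}=0$, which completes the induction.

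Thus $\Delta\nu_j$ annihilates every polynomial in $(a,\gamma)$. It has bounded support, so it is zero. {\em This proves part (c) of the theorem.}

\subsection{Unknown form of the decay}

Let both inputs be of class II. For a waveform $h$, put $a=h(0)$ and define the local decay rate $\gamma(T)=-h'(T)/h(T)$. It satisfies $|\gamma|\le B$ and $|\gamma'|\le B+B^2$. For $T\ge t_0$ and $t\in[0,t_0]$,
\[
h(T-t)=h(T)e^{\gamma(T)t}\big[1+O(t_0^2)\big].
\]
For $T<t_0$, the function $h(T-t)$ is within $O(t_0)$ of $a\one_{t\le T}$, and $h(T)e^{\gamma(T)t}$ is within $O(t_0)$ of the constant $a$. By \e{lip}, these replacements cost $\Os(Nt_0^2)=\Os(1/N)$ after integration over $T$. Hence
\begin{equation}
\label{general}
\int_0^\infty\!\Theta_j(\bar f_{h,T})\,dT=\int_0^\infty\!\Theta_j\big(h(T)e^{\gamma(T)t}\big)dT
+\int_0^{t_0}\!\big[\Theta_j(a\one_{t\le T})-\Theta_j(a)\big]dT+\Os(1/N).
\end{equation}
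On the disc $|\gamma|<r$ we have $\Theta_j(ye^{\gamma t})=\Os(Ny)$. Cauchy's estimates give, for $|\gamma|\le B$, the Taylor expansion
\[
\Theta_j(ye^{\gamma t})=\vartheta_{j,0}(y)+\gamma\,\vartheta_{j,1}(y)+\Os(y/N),
\]
where $\vartheta_{j,1}(y)/y$ is bounded and continuous. Since $h$ runs from $a$ to zero, the chain rule yields
\[
\int_0^\infty\gamma(T)\,\vartheta_{j,1}(h(T))\,dT=\int_0^a\vartheta_{j,1}(y)\frac{dy}y .
\]
The form of the decay has dropped out of this term. Together with the last integral in \e{general}, it equals $H_{j,1}(a)$, as is seen by differentiating \e{H} at $\gamma=0$. Therefore
\[
\int_0^\infty\Theta_j(\bar f_{h,T})\,dT=\int_0^\infty\vartheta_{j,0}(h(T))\,dT+H_{j,1}(h(0))+\Os(1/N).
\]
Integrated against $\Delta\nu_j$, the first term on the right gives $\int\vartheta_{j,0}\,d(\Pi_j^1-\Pi_j^0)=0$. By \e{coef}, on $\Omega$ we are left with
\begin{equation}
\DD=X^{-1}\int P_1\big(\kappa h(0)\big)\,\Delta\nu_e(dh)+\Os(1/N).
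\end{equation}
Proposition~\ref{p:compare} and Lemmas~\ref{l:unique} and \ref{l:Pk} show that the image of $\Delta\nu_e$ under $h\mapsto h(0)$ is zero. The same holds for $\Delta\nu_i$ by reflection. {\em This proves part (b) and completes the proof of the theorem.}

\section{Estimation from a sampled voltage trace}
\label{sec:est}

The proof uses rare excursions of the voltage. The voltage is bounded, however, so the same information is contained in its moments.

\begin{corollary}
Assume \e{order}, and consider the inputs of class III with rates at most $B$ and $(a,\gamma)\in[1/B,B]^2$, for a known $B$.
\begin{itemize}
\item[(1)] From one stationary trace sampled at any fixed spacing, $\nu_e$ and $\nu_i$ can be estimated with almost sure weak convergence. The order of the samples is not needed.
\item[(2)] For every $p$ there are $n_0$, $C$ and $\alpha>0$ such that any two of these inputs with at most $p$ atoms in each $\nu_j$ satisfy
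\[
\sum_j\sum_{l+m<2p}\Big|\int a^l\gamma^m\,d\Delta\nu_j\Big|\le C\max_{n\le n_0}\big|\lr{V^n}_1-\lr{V^n}_0\big|^\alpha .
\]
In particular, $n_0$ voltage moments determine such an input.
\end{itemize}
\end{corollary}

\begin{proof}
We use a moment formula of the kind derived by \citet{BD15} and \citet{Pri20}. For $t_1,\dots,t_n\ge0$, put $\chi=\sum_l\int_0^{t_l}h(T-s)\,ds$, and for $b\subset\{1,\dots,n\}$ let
\[
\Phi_j=\iint(1-e^{-\chi})\,\nu_j(dh)\,dT,\qquad I_b=\iint e^{-\chi}\prod_{l\in b}h(T-t_l)\,\nu_i(dh)\,dT .
\]
Equation (\ref{sol}), Campbell's formula and the relation between moments and cumulants give
\begin{equation}
\label{moments}
\lr{U^n}=\int_{\mathbb R_+^n}dt_1\cdots dt_n\;e^{-\sum_lt_l-\Phi_e-\Phi_i}\sum_\pi\prod_{b\in\pi}\big(\one_{|b|=1}+c^{|b|}I_b\big),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,n\}$.

(1) The set of inputs is weakly compact. The map to the sequence of moments is continuous by \e{moments} and injective by the theorem. The time shift of a stationary Poisson process is mixing, so the empirical moments $\hat m_n$ of $U$ converge almost surely. Since $0<U\le c$, any minimizer of $\sum_n(2c)^{-n}|\lr{U^n}-\hat m_n|$ converges to the true input.

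(2) Parametrize the inputs by the rates, amplitudes and decay rates of their atoms. These range over a compact box. On a complex neighborhood of the box, $|\chi|\le Cn$ and $\int|\chi|\,dT\le C\sum_lt_l$. Hence $|I_b|\le C_n$ and $|\Phi_j|\le C_n\sum_lt_l$ there. Since $\Phi_j\ge0$ on the box, Cauchy's estimates give $\Re(\Phi_e+\Phi_i)\ge-\frac12\sum_lt_l$ on a smaller neighborhood. Each moment is therefore real analytic near the box.

The germs of real analytic functions along a compact box form a Noetherian ring \citep{Fri67}. On the box of pairs of parameters, finitely many of the differences $\lr{V^n}_1-\lr{V^n}_0$ thus generate the ideal of all of them. Where these vanish, $\Delta\nu_j=0$ by the theorem. \L ojasiewicz's inequality states that continuous subanalytic functions $f,g$ on a compact subanalytic set, with $g=0$ wherever $f=0$, satisfy $|g|\le C|f|^\alpha$ \citep{BM88}. This gives the bound. Finally, polynomials of degree less than $2p$ interpolate arbitrary values at $2p$ points, so the left side vanishes only if the inputs are equal.
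\end{proof}

\section{Conclusions}
\label{sec:concl}

We have considered a passive membrane with independent Poisson inputs of bounded amplitude and a resting potential between the reversal potentials. For such a membrane, the means and variances of the conductances are determined by one voltage distribution, and so are their full distributions. Neither a second holding current nor knowledge of the synaptic kinetics is needed in principle. For exponential synapses the kinetics are determined as well, although a histogram discards all temporal order. The reason is that the effective time constant of the membrane depends on the conductance. Different distances from a reversal potential therefore show the input through different filters.

Two limitations should be kept in mind. First, uniqueness does not mean that the inversion is well conditioned. We have given no rate of convergence for the nonparametric estimator, and the constants $n_0$ and $\alpha$ are not explicit. A real neuron also fires long before it reaches $E_e$, so any use of moments of the subthreshold voltage relies on the passive model being accurate.

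Second, the proof uses its assumptions in specific places. Bounded amplitudes make the transforms in Lemma~\ref{l:unique} functions of exponential type. Independence allows one conductance to vanish while the other is large. Equation (\ref{order}) makes both reversal potentials edges of the distribution. We do not know how far these conditions can be relaxed. For synapses with a finite rise time and an unknown shape, we have determined the conductance distributions but not the shape, which remains an open problem.

\appendix
\section{Two lemmas on entire functions}

\begin{proof}[Proof of Lemma~\ref{l:unique}]
We may take $q$ to be a positive integer. The function $D(z)=\int P(za)\,\sigma(da)$ is entire and of exponential type, and $|D(z)|\le C(1+|z|)^q$ for $\Re z\le0$. For $\eta>0$, the function $D(z)e^{-\eta z}(1+z)^{-q}$ is bounded on the imaginary axis and, by hypothesis, on the positive real axis. By the Phragm\'en-Lindel\"of principle it is bounded in the two quadrants between these axes. Since $\eta$ is arbitrary, $D$ has exponential type zero, and so $|D^{(n)}(0)|^{1/n}\to0$.

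Now $D^{(n)}(0)=p_nm_n$ with $m_n=\int a^n\sigma(da)$. By \e{kernel}, $|m_n|^{1/n}\to0$. The Cauchy transform $\int\sigma(da)/(z-a)=\sum_nm_nz^{-n-1}$ therefore extends holomorphically to all $z\ne0$. The Stieltjes inversion formula gives $\sigma=0$ on $(0,B]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:Pk}]
The square bracket in \e{Lambda} equals
\[
-\frac{ze^{-u}}{1-\epsilon}\int_0^1\exp\Big(z\,\frac{e^{-\epsilon u}-se^{-u}}{1-\epsilon}\Big)ds .
\]
For $0\le\epsilon\le1/2$, the coefficient of $z$ in the exponent lies in $[0,1/(1-\epsilon)]$. The $m$th derivative of the bracket with respect to $\epsilon$ is thus bounded by
\[
C_m(1+|z|)^{m+1}(1+u)^me^{-u}\max\big\{1,e^{\Re z/(1-\epsilon)}\big\}.
\]
The $m$th derivative of the first integral in \e{Lambda} obeys the same bound without the factors that contain $u$. We may therefore differentiate under the integrals. Because of the prefactor $\epsilon$, only the derivative of order $m=k-1$ of the bracket enters $P_k$. This proves the smoothness, the first bound in \e{kernel}, and the statement about the cutoff.

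For $\epsilon>0$, we substitute $s=e^{-\epsilon u}$ in the first integral of \e{Lambda} and combine the two terms. Expanding in $z$ and evaluating a beta integral, we obtain
\[
\Lambda(z,\epsilon)=\sum_{n\ge1}\frac{z^n}{n!}\,\epsilon\int_0^\infty\Big(\frac{e^{-\epsilon u}-e^{-u}}{1-\epsilon}\Big)^ndu
=\sum_{n\ge1}\frac{z^n}{n!}\,\frac1n\prod_{l=1}^{n-1}\Big(1+\epsilon\,\frac{n-l}l\Big)^{-1}.
\]
The derivatives in $\epsilon$ are locally uniformly bounded in $z$, so we may differentiate coefficient by coefficient. The coefficient of $z^n/n!$ in $P_k$ is then $(-1)^k/n$ times the sum of all monomials of degree $k$ in the positive numbers $(n-l)/l$, $1\le l<n$. For $n\ge2$ its modulus is at least $(n-1)^k/n\ge1/n$. This is the second bound in \e{kernel}.
\end{proof}

\end{document}
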